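# Optimal Transparent Current Limiting for Grid-Interfacing Inverters with Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverter must keep the magnitude of its current below a fixed rating, and the way this limit is enforced shapes its response to grid disturbances. Many limiters have been proposed, usually with sufficient conditions for stability. Such conditions do not say how well the best limiter can perform.

We answer this question for discrete-time linear inverter models of any order that are stable both under their nominal controller and with the current held at its setpoint. We consider all *transparent* limiters: arbitrary nonlinear rules that leave the nominal controller alone until it first requests too much current. For quadratic costs that are convex in the state and current, the optimal worst-case disturbance gain over all feasible time-varying setpoints equals the gain of a linear system that switches once. A semidefinite program computes this value, and a globally exponentially stable dynamic virtual impedance comes arbitrarily close to it. We also give a necessary and sufficient condition for a finite set of designs to admit local, time-invariant transparent limiters with a uniform gain bound on all passive linear time-invariant networks. Two designs with the same passive small-signal model can each satisfy this condition while their mixture fails it.

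## I. INTRODUCTION

A growing share of generation reaches the grid through inverters, which are expected to provide support during disturbances. Their switches tolerate little overcurrent, so every inverter controller is paired with a current limiter. The limiter is active during the events in which support matters most.

Available limiters include radial saturation of the current vector, axis-priority rules, virtual impedances [2], [3] and safety filters [4]. Joswig-Jones and Zhang [1] studied radial saturation for an inverter behind an *RL* branch. They showed that a stabilizing linear gain can leave the current stuck on the limit, and that this cannot happen if the closed-loop matrix is a Euclidean contraction. They left open the treatment of a time-varying grid voltage, of other objectives, and of the actuation needed to enforce the limit. Later work addresses the choice of operating point [5], projection-based controllers [6], and energy functions for networks with given limiters [7]. Decentralized certificates for large networks have mostly been developed for small signals [8], [9].

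The closest general theory is anti-windup design, which modifies a controller while preserving its unsaturated response [10]. Grimm et al. [11] found linear matrix inequalities (LMIs) that decide when a *linear* compensator achieves a given gain with a *quadratic* certificate. A discrete-time treatment is given in [12], and incremental gains are analyzed in [13]. Such LMIs are generally regarded as conservative, which has motivated nonlinear and multi-stage compensators [14], [15]. To our knowledge, no matching lower bound over all nonlinear compensators has been given. When a design condition fails, it is therefore unclear whether the fault lies with the certificate, the limiter or the current limit itself.

In this paper, we settle this question for stable linear models, time-varying setpoints and limiters that do not act before the first violation. Theorem 1 shows that LMIs of the type in [11] describe exactly what such limiters can achieve. Nonlinear optimization, extra sensors and even perfect forecasts cannot improve on the worst-case performance of linear virtual impedances. Theorem 2 determines exactly when a set of designs can be given local limiters that work on every passive network.

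The compensator construction adapts [11] to general convex limits. The new results are the matching lower bound and the network characterization. We also use storage functions [16] in the way they were used for switched-system gains in [17], and a separation argument in the tradition of [18], [19].

## II. SYSTEM MODEL

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell^2$ norm and induced norms, and $|x|_P^2=x^\top Px$. For a quadratic form, "$\prec0$" means negative definite in all of its variables. The unit delay is $S$.

### A. Model

Following [1], we take the circuit to be linear in a known dq frame and the current limit to be the only nonlinearity. At step $t$ the inverter sets its current to $i_t\in\mathcal D$. The main case is the unit disc in $\mathbb R^2$, but $\mathcal D\subset\mathbb R^m$ may be any compact convex set with $0$ in its interior. The setpoint is an arbitrary sequence $i_t^*\in\mathcal D$.

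Let $x_t\in\mathbb R^n$ be the deviation of the circuit state from its undisturbed response to $i^*$. Let $w_t\in\mathbb R^p$ be a disturbance, such as the variation of the grid voltage. Then
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad u_t=i_t-i_t^*. \tag{1}$$
For an *LCL* filter, $i$ is the inverter-side current and $x$ contains the capacitor voltage and grid-side current. Section IV puts the model of [1] in this form.

A nominal controller with state $q_t$, which may include integrators, proposes a current deviation and its own next state:
$$\begin{bmatrix}u_t^c\\ q_t^c\end{bmatrix}=K\xi_t+Lw_t,\qquad \xi_t=(x_t,q_t). \tag{2}$$
Without the limit, $u_t=u_t^c$ and $q_{t+1}=q_t^c$. We write this loop as $\xi_{t+1}=A_c\xi_t+E_cw_t$, and its response from rest as $u=Fw$. We assume throughout that $A$ and $A_c$ are Schur stable.

### B. Current Limiters

A *limiter* is any map $\Lambda$ from sequences $(i^*,w)$ to sequences $i$ with values in $\mathcal D$. It is *transparent* if, for every $t$,
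$$i_s^*+(Fw)_s\in\mathcal D\ \text{ for all } s\le t\quad\Longrightarrow\quad u_t=(Fw)_t. \tag{3}$$
From the first violation onward, a transparent limiter may do anything within $\mathcal D$. It need not be continuous, finite-dimensional or causal. Schemes that intervene before the limit is reached are excluded.

Let $\mathcal N(i)=\{\nu:\nu^\top(i'-i)\le0\ \forall i'\in\mathcal D\}$ be the normal cone. A *virtual impedance limiter* has a state $\eta_t$, which is zero at rest, and is defined by
$$\begin{bmatrix}u_t^c-u_t\\ q_t^c-q_{t+1}\\ \eta_{t+1}\end{bmatrix}
=\begin{bmatrix}Z&H_{12}\\ H_{21}&H_{22}\\ H_{31}&H_{32}\end{bmatrix}
\begin{bmatrix}\nu_t\\ \eta_t\end{bmatrix},\qquad \nu_t\in\mathcal N(i_t), \tag{4}$$
where the matrix is constant and $Z+Z^\top\succ0$.

Set $r_t=i_t^*+u_t^c-H_{12}\eta_t$. The first row of (4) says that $Z^{-1}(r_t-i_t)\in\mathcal N(i_t)$. This is a strongly monotone variational inequality on a compact convex set, so it has exactly one solution [20]. On the disc,
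$$i_t=(I+\mu_tZ)^{-1}r_t, \tag{5}$$
where $\mu_t=0$ if $|r_t|\le1$, and otherwise $\mu_t>0$ is the value that gives $|i_t|=1$. Radial saturation is the case $Z=I$ with all other blocks zero.

If $\eta_t=0$ and $r_t\in\mathcal D$, then $\nu_t=0$ and both sides of (4) vanish. Hence (4) is transparent. It is also causal, and it uses only the setpoint and the controller's proposals.

### C. Performance Measure

Let $\sigma(x,u,w)$ be a quadratic form with $\sigma(x,u,0)\ge0$. The *index* $\gamma(\Lambda)$ is the infimum of the real numbers $\gamma$ such that, starting from rest,
$$\sum_{t<T}\sigma(x_t,u_t,w_t)\le\gamma\sum_{t<T}|w_t|^2 \tag{6}$$
for all horizons $T$, disturbances $w$ and setpoint sequences $i^*$. For a linear output $z$, the choice $\sigma=|z|^2$ gives the squared $\ell^2$ gain. The choice $\sigma=-w^\top z$ gives the shortage of passivity.

A *lock experiment* runs the nominal loop from rest until a time $\tau$ and then holds the current at its setpoint:
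$$\bar u_t=(Fw)_t\ \text{ for } t<\tau,\qquad \bar u_t=0\ \text{ for } t\ge\tau. \tag{7}$$
Let $\gamma^\star$ be the least $\gamma$ for which (6) holds in every lock experiment with $0\le\tau\le T$. It is finite because $A$ and $A_c$ are Schur stable, and it does not depend on $\mathcal D$.

## III. OPTIMALITY AND STABILITY

Let $\chi=(x,q,\eta)$, and let $\Delta$ denote the difference between two trajectories. Our main result is the following.

**Theorem 1.** *Consider (1)–(2) with $A$ and $A_c$ Schur stable, $\mathcal D$ compact and convex with $0$ in its interior, and $\sigma(x,u,0)\ge0$. For every real $\gamma$, the following are equivalent.*

*(a) Some transparent limiter has $\gamma(\Lambda)<\gamma$.*

*(b) $\gamma^\star<\gamma$.*

*(c) There are symmetric matrices $P_0,P_1$ such that*
$$|Ax+Ew|_{P_0}^2-|x|_{P_0}^2+\sigma(x,0,w)-\gamma|w|^2\prec0, \tag{8a}$$
$$|A_c\xi+E_cw|_{P_1}^2-|\xi|_{P_1}^2+\sigma(x,u^c,w)-\gamma|w|^2\prec0, \tag{8b}$$
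$$P_1\succ\operatorname{diag}(P_0,0). \tag{8c}$$

*(d) There are a virtual impedance limiter with $\eta\in\mathbb R^n$, a positive definite quadratic form $V$ and an $\epsilon>0$ such that any two trajectories with the same setpoints, from any initial states, satisfy*
$$V(\Delta\chi_{t+1})-V(\Delta\chi_t)+\sigma(\Delta x_t,\Delta u_t,\Delta w_t)\le\gamma|\Delta w_t|^2-\epsilon|(\Delta\chi_t,\Delta u_t,\Delta w_t)|^2. \tag{9}$$

*In particular, the infimum of $\gamma(\Lambda)$ is $\gamma^\star$, both over all transparent limiters and over virtual impedance limiters.*

With $\Delta w=0$, inequality (9) shows that all trajectories under the same setpoints and disturbance converge to one another exponentially. When $w=0$, they converge to the setpoint trajectory, so the current cannot get stuck.

The intuition for the lower bound is geometric. A setpoint on the boundary of $\mathcal D$ allows deviations only into a half-space. If every direction in that half-space raises the cost, the best any limiter can do is hold the current at the setpoint. Condition (8c) is the resulting energy balance: reaching a state under nominal control must cost more than can be extracted from it after locking. The following lemma makes the geometric step precise.

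**Lemma 1.** *Suppose $(Fw)_t\in\mathcal D$ for $t<\tau$, and let $\bar u$ be given by (7). For any sequence $g_t\in\mathbb R^m$, there is a setpoint sequence for which every transparent limiter satisfies $g_t^\top(u_t-\bar u_t)\ge0$ for all $t$.*

*Proof:* Take $i_t^*=0$ for $t<\tau$. By (3), $u_t=\bar u_t$ at these times. For $t\ge\tau$, let $i_t^*$ minimize $g_t^\top i$ over $\mathcal D$. Then $g_t^\top(u_t-\bar u_t)=g_t^\top(i_t-i_t^*)\ge0$. ∎

For the construction we use the projection lemma.

**Lemma 2** ([21]). *Let $\Phi$ be a quadratic form on a finite-dimensional space, and let $U_1,U_2$ be linear maps on that space. If $\Phi$ is negative definite on $\ker U_1$ and on $\ker U_2$, then there is a matrix $\Theta$ such that $\Phi(y)+2(U_1y)^\top\Theta U_2y\prec0$.*

*Proof of Theorem 1:*

**(a) ⇒ (b).** Fix a lock experiment $(w,\tau,T)$. Both sides of (6) are quadratic in $w$ along this experiment, so we may scale $w$ until $(Fw)_t\in\mathcal D$ for $t<\tau$.

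With $w$ fixed, regard the left side of (6) as a function $\mathcal J(u)$ of $u_0,\dots,u_{T-1}$. It is convex because $\sigma(x,u,0)\ge0$. Apply Lemma 1 with $g=\nabla\mathcal J(\bar u)$, extended by zero. For the resulting setpoints, every transparent limiter gives
$$\mathcal J(u)\ge\mathcal J(\bar u)+\sum_{t<T}g_t^\top(u_t-\bar u_t)\ge\mathcal J(\bar u).$$
Hence $\gamma(\Lambda)\ge\gamma^\star$.

**(b) ⇒ (c).** This is a storage function argument, given in the Appendix.

**(c) ⇒ (d).** Setting $w=0$ in (8a) gives $A^\top P_0A-P_0\prec0$. Since $A$ is Schur stable, $P_0\succ0$. Let $P_2=P_1-\operatorname{diag}(P_0,0)\succ0$ and define the positive definite form
$$V(x,q,\eta)=|x|_{P_0}^2+|(x-\eta,\,q)|_{P_2}^2 .$$
Treat $\chi$, $w$ and $a=(u,q^+,\zeta^+)$ as independent variables, where $\zeta^+\in\mathbb R^n$. Set
$$x^+=Ax+Bu+Ew,\qquad \eta^+=x^+-\zeta^+,\qquad b=(u^c-u,\ q^c-q^+,\ \eta^+),$$
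$$\Phi=V(x^+,q^+,\eta^+)-V(\chi)+\sigma(x,u,w)-\gamma|w|^2 .$$

On the subspace $a=0$, the form $\Phi$ equals the left side of (8a) minus $|(x-\eta,q)|_{P_2}^2$. On the subspace $b=0$, $\eta=0$, which is parametrized by $(\xi,w)$, it equals the left side of (8b). It is negative definite on both. Lemma 2 gives matrices $X,Y$ with
$$\Phi+2a^\top(Xb+Y\eta)\prec0. \tag{10}$$

Put $\chi=0$ and $w=0$ in (10). Then $\Phi\ge0$ and $b=-Ja$, where $Ja=(u,\ q^+,\ \zeta^+-Bu)$. It follows that $a^\top XJa>0$ for all $a\ne0$. Thus $XJ$ is invertible and its inverse has positive definite symmetric part. We have $X^{-1}=J(XJ)^{-1}$, and the first block row of $J$ is $[I\ 0\ 0]$. The leading $m\times m$ block $Z$ of $X^{-1}$ therefore satisfies $Z+Z^\top\succ0$.

Define the limiter by
$$Xb_t+Y\eta_t=(\nu_t,0,0),\qquad \nu_t\in\mathcal N(i_t). \tag{11}$$
Solving for $b_t$ shows that it has the form (4). For two trajectories with the same setpoints, $\Delta u_t=\Delta i_t$, so
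$$\Delta a_t^\top(X\Delta b_t+Y\Delta\eta_t)=\Delta i_t^\top\Delta\nu_t\ge0$$
by monotonicity of the normal cone. Evaluating (10) at the difference of the two trajectories gives (9).

**(d) ⇒ (a).** For any setpoints, $\chi=0$, $u=0$, $w=0$ is a trajectory. Compare a trajectory from rest with this one and sum (9). This gives $\gamma(\Lambda)\le\gamma-\epsilon$. ∎

*Remark 1.* The lower bound is insensitive to a small safety margin. Let $\mathcal D$ be the disc, and suppose that setpoints lie in $\theta\mathcal D$ and that (3) is required only with $\theta\mathcal D$ in place of $\mathcal D$, where $\theta<1$. Scale the disturbance and setpoints in the proof by $\theta$. The cost is then at least $\theta^2\mathcal J(\bar u)-\theta(1-\theta)\sum_t|g_t|$. Taking the supremum over experiments gives a lower bound on the index that tends to $\gamma^\star$ as $\theta\to1$.

*Remark 2.* The grid can play the role of the moving setpoint. Suppose the block of $L$ that maps $w_t$ to $u_t^c$ is onto, as it is in the *RL* model of Section IV. At any constant setpoint, we can recursively choose a disturbance $w'$ whose nominal current is the sequence built in Lemma 1. Comparing the responses to $w'$ and $w'+w$ gives the same inequality. Thus $\gamma^\star$ is also the optimal *incremental* index at each constant setpoint.

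### A. Stability with an unknown network

We now ask whether inverters can be equipped with limiters without knowing the grid or each other. Consider finitely many designs of the form (1)–(2), indexed by $k$, each with a port of dimension $p$. In terms of the per-unit deviations of the terminal voltage $v$ and the inflowing current $i^g$, take
$$w=(v+i^g)/2,\qquad z=(v-i^g)/2,$$
so that $|w|^2-|z|^2=v^\top i^g$. We assume that $z_t$ is a linear function of $(x_t,u_t,w_t)$, and write $z=G_uu+G_ww$ for the response from rest.

A *passive network* connects any finite number of units, of any of the designs, through
$$\mathbf w=N\mathbf z+f .$$
Here bold symbols stack the units and $f$ is a disturbance. The system $N$ is real, causal, finite-dimensional, linear and time-invariant, with Schur stable state matrix and $\|N\|\le1$. This class includes unbalanced and nonreciprocal networks and delays.

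Each limiter sees only its own $(i^*,w)$. It is *time-invariant* if $\Lambda(Si^*,Sw)=S\Lambda(i^*,w)$. A choice of one limiter per design is *plug-and-play* if there is a single constant $c$ such that
$$\|\mathbf w\|+\|\mathbf u\|\le c\|f\| \tag{12}$$
for every passive network, all setpoint sequences, every $f\in\ell^2$ and every solution from rest.

Let $\Pi$ be the truncation to negative times on $\ell^2(\mathbb Z)$. The lock experiment for a design is described by the operator
$$\Gamma=G_w+G_u\Pi F .$$

**Theorem 2.** *For finitely many designs satisfying the assumptions of Section II-A, the following are equivalent.*

*(a) Some choice of time-invariant transparent limiters is plug-and-play.*

*(b) There is a real scalar polynomial $W$ in $S$, with a stable causal inverse, such that $\|W\Gamma_kW^{-1}\|<1$ for every design $k$.*

*(c) Some choice of virtual impedance limiters is plug-and-play, makes every passive network well posed, and makes any two of its trajectories with the same setpoints and the same $f$ converge to one another exponentially.*

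Condition (b) is convex in the frequency weight $|W|^2$. For a given $W$, it is checked by solving (8) once per design, for the weighted plant described below. Failure of (b) rules out a bound that is uniform over networks. We do not claim that it makes a particular network unstable.

*Proof of Theorem 2:* The implication (c) ⇒ (a) is immediate.

**(b) ⇒ (c).** Append filters to each plant so that its input is $\tilde w=Ww$ and its output is $\tilde z=Wz$, and take $\sigma=|\tilde z|^2$. The augmented plant satisfies the assumptions of Theorem 1. Up to a time shift and truncation, its lock experiments are given by $W\Gamma_kW^{-1}$. Theorem 1 therefore provides limiters satisfying (9) with a common $\gamma\in(0,1)$ and $\epsilon>0$. Equation (4) does not read the appended filter states, so these are needed only in the analysis.

Taking $\Delta\chi_t=0$ in (9) shows that the instantaneous map $w_t\mapsto z_t$ has Lipschitz constant at most $\sqrt\gamma$. The feedthrough of $N$ has norm at most one. The network equations thus have a unique solution at each step.

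Consider two trajectories with the same setpoints. Let $\delta_t$ be the difference of their complete states, including the network, and start the appended filters at zero. Sum (9) over units and time, and use the fact that the scalar $W$ commutes with $N$. On every finite horizon,
$$\|\Delta\tilde{\mathbf z}\|^2+\epsilon\|\Delta\boldsymbol\chi\|^2+\epsilon\|\Delta\mathbf u\|^2\le\gamma\|\Delta\tilde{\mathbf w}\|^2+c_1|\delta_0|^2,$$
$$\|\Delta\tilde{\mathbf w}\|\le\|\Delta\tilde{\mathbf z}\|+\|W\|\,\|\Delta f\|+c_2|\delta_0| .$$
Hence
$$(1-\sqrt\gamma)\|\Delta\tilde{\mathbf w}\|\le\|W\|\,\|\Delta f\|+c_3|\delta_0| .$$

For $\delta_0=0$, comparison with the zero trajectory gives (12), with $c$ depending only on $W$, $\gamma$ and $\epsilon$. For $\Delta f=0$, these bounds and the stability of $N$ give $\sum_t|\delta_t|^2\le c_4|\delta_0|^2$. The same constant works from every starting time. The tail sums $s_t=\sum_{t'\ge t}|\delta_{t'}|^2$ therefore satisfy $s_t\le c_4(s_t-s_{t+1})$, and they decay geometrically.

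**(a) ⇒ (b).** We extend signals by zero to negative times, denote Fourier transforms by hats, and integrate with normalized measure on the unit circle.

*Step 1: a spectral inequality.* A *test* applies a setpoint sequence and an input $w\in\ell^2$ to one unit at rest. By (12) with $N=0$, its signals $u$ and $z$ lie in $\ell^2$. Stack finitely many tests as $(\mathbf w,\mathbf z)$.

Let $M$ be a matrix trigonometric polynomial of degree at most $h$, with real coefficients and $\|M\|\le1$. Build a network with layers $j=0,\dots,\ell-1$. Layer $j$ has one unit for each test, with its setpoints delayed by $jh$. For $j\ge1$, feed layer $j$ with $S^hM$ applied to the output of layer $j-1$. This network is causal and passive.

Choose $f^0=\mathbf w$ and $f^j=S^{jh}(\mathbf w-M\mathbf z)$ for $j\ge1$. By time invariance, the delayed tests form a solution. Then (12) gives
$$\ell\|\mathbf w\|^2\le c^2\big(\|\mathbf w\|^2+(\ell-1)\|\mathbf w-M\mathbf z\|^2\big).$$
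Letting $\ell\to\infty$ yields $\|\mathbf w\|\le c\|\mathbf w-M\mathbf z\|$.

Apply this inequality to the Fejér means of
$$M_\circ=\frac{\hat{\mathbf w}\hat{\mathbf z}^*}{|\hat{\mathbf z}|\max(|\hat{\mathbf w}|,|\hat{\mathbf z}|)},$$
with $M_\circ=0$ where $\hat{\mathbf z}=0$. These means have real coefficients and norm at most one, and they converge to $M_\circ$ almost everywhere. Moreover,
$$|\hat{\mathbf w}-M_\circ\hat{\mathbf z}|^2=(|\hat{\mathbf w}|-|\hat{\mathbf z}|)_+^2\le(|\hat{\mathbf w}|^2-|\hat{\mathbf z}|^2)_+ .$$
Dominated convergence gives
$$\|\mathbf w\|^2\le c^2\int\big(|\hat{\mathbf w}|^2-|\hat{\mathbf z}|^2\big)_+ . \tag{13}$$

*Step 2: a common weight.* The even measurable functions $d$ with $0\le d\le c^2$ form a convex, weak-* compact set. Each test $e$ defines a continuous affine function on this set,
$$\varphi_e(d)=\int d\,(|\hat w|^2-|\hat z|^2)-\|w\|^2 .$$
Tests may be repeated in (13). Hence $\max_d\sum_e\lambda_e\varphi_e(d)\ge0$ for any finite set of tests and nonnegative integers $\lambda_e$. By homogeneity and continuity, the same holds for nonnegative real $\lambda_e$.

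The minimax theorem now gives, for each finite set of tests, a $d$ with every $\varphi_e(d)\ge0$. By compactness, one $d$ works for all tests of all designs. Viewing $d$ as a Fourier multiplier,
$$\langle w,dw\rangle-\langle z,dz\rangle\ge\|w\|^2. \tag{14}$$

*Step 3: removing the limiter.* Fix a design, a time $\tau$ and a finitely supported $w$, scaled so that Lemma 1 applies. Let $\bar z=G_ww+G_u\bar u$ and $g=G_u^*d\bar z$. With the setpoints from Lemma 1, and since $d\ge0$,
$$\langle z,dz\rangle\ge\langle\bar z,d\bar z\rangle+2\langle g,u-\bar u\rangle\ge\langle\bar z,d\bar z\rangle .$$
Thus (14) holds with $\bar z$ in place of $z$. Undo the scaling, shift $\tau$ to the origin, and use the density of finitely supported sequences. For every design we obtain
$$d-\Gamma^*d\,\Gamma\succeq I\quad\text{on }\ell^2(\mathbb Z). \tag{15}$$

*Step 4: smoothing the weight.* Inequality (15) extends to complex sequences. Let $U_\phi$ multiply a sequence by $e^{\mathrm j\phi t}$. It commutes with $\Pi$, and conjugation by it shifts frequency responses by $\phi$. The responses of $G_u$, $G_w$ and $F$ are continuous, so $\Gamma_\phi=U_\phi^*\Gamma U_\phi$ tends to $\Gamma$ in norm as $\phi\to0$.

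Write $d_\phi=U_\phi^*dU_\phi$. Conjugating (15) and then replacing $\Gamma_\phi$ by $\Gamma$ gives
$$d_\phi-\Gamma^*d_\phi\Gamma\succeq\big(1-2c^2\|\Gamma\|\,\|\Gamma_\phi-\Gamma\|\big)I .$$
Average over $\phi$ against a Fejér kernel of sufficiently high order. This produces a nonnegative even trigonometric polynomial $\tilde d$ with $\tilde d-\Gamma_k^*\tilde d\,\Gamma_k\succeq\frac12I$ for all of the finitely many designs. In particular, $\tilde d\ge\frac12$.

By the Fejér–Riesz theorem, $\tilde d=|W|^2$ for a real polynomial $W$ with a stable causal inverse. Then
$$\|W\Gamma_kw\|^2\le\|Ww\|^2-\tfrac12\|w\|^2\le\Big(1-\frac1{2\|W\|^2}\Big)\|Ww\|^2,$$
which proves (b). ∎

## IV. CONTROLLER DEVELOPMENT

### A. Computing the Limiter

Theorem 1 gives a design procedure with two convex steps. First, solve (8) for $(P_0,P_1,\gamma)$ with $\gamma$ as close to its infimum as desired. Second, solve the LMI (10) for $(X,Y)$ and implement (11). On the disc, the online computation is a linear filter and the scalar equation for $\mu_t$ in (5).

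The cost of each lock experiment is convex in the nominal response $F$, so $\gamma^\star$ is convex in $F$ as well. The requirement that a nominal response admit a transparent limiter with index below $\gamma$ is therefore a convex constraint.

### B. The *RL* Model

Let $A_0$ and $B_0$ be the matrices of the *RL* model in [1], where $B_0$ is invertible. Let $x_t$ be the current error, $i_t$ the current at the next sample, and $w_t$ the effect of the measured grid voltage variation over one step. Then $x_{t+1}=u_t$, so $A=0$, $B=I$ and $E=0$.

A gain $K_0$ proposes
$$u^c=(A_0-B_0K_0)x+w .$$
The control deviation actually applied is $v=B_0^{-1}(u-A_0x-w)$. The cost $\sigma=|x|_Q^2+|v|_R^2$, with $Q,R\succeq0$, therefore includes the actuation spent on enforcing the limit. In this model the limiter needs no memory.

**Corollary 1.** *If $A_0-B_0K_0$ is Schur stable, then $\gamma^\star$ is the infimum of the $\gamma$ for which the $6\times6$ LMI*
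$$|u|_P^2-|x|_P^2+\sigma(x,u,w)-\gamma|w|^2+2u^\top X(u^c-u)\prec0 \tag{16}$$
*has a solution $(P,X)$. For any solution, the limiter (5) with $Z=X^{-1}$ and $r_t=i_t^*+u_t^c$ is globally exponentially stable and has index below $\gamma$.*

*Proof:* Let $\gamma>\gamma^\star$. Since $A=0$ and $E=0$, inequality (8a) remains true when $P_0$ is increased to $P=P_1$. Lemma 2, applied to the subspaces $u=0$ and $u=u^c$, gives (16).

Conversely, suppose (16) holds. Taking $u=w=0$ gives $P\succ0$, and taking $x=w=0$ gives $X+X^\top\succ0$. The limiter satisfies $X(u^c-u)\in\mathcal N(i)$, so monotonicity gives (9) with $V=|x|_P^2$. ∎

Every stabilizing gain can thus be used, including those that get stuck under radial saturation. For that gain, a constant $2\times2$ matrix $Z$ comes arbitrarily close to the best index of any transparent limiter.

## V. EXAMPLES

### A. Voltage Control with Current Feedforward

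Consider a lossy filter capacitor discretized by the trapezoidal rule,
$$C_f(x_{t+1}-x_t)=u_t+w_t-\rho y_t,\qquad y_t=(x_t+x_{t+1})/2 ,$$
where $C_f,\rho>0$ and $w$ is the current injected by the grid. The nominal controller solves $u=-k_py-\beta w$ for $u$, with $k_p>0$ and feedforward gain $0<\beta<1$. Let $\mathcal D$ be the disc and take $\sigma=-w^\top y$.

With $\mathcal E_t=C_f|x_t|^2/2$, the locked and nominal modes satisfy, respectively,
$$w_t^\top y_t=\mathcal E_{t+1}-\mathcal E_t+\rho|y_t|^2,\qquad
(1-\beta)\,w_t^\top y_t=\mathcal E_{t+1}-\mathcal E_t+(\rho+k_p)|y_t|^2 .$$
Every lock experiment has $\sum w_t^\top y_t\ge\mathcal E_\tau/(1-\beta)-\mathcal E_\tau\ge0$. Hence $\gamma^\star\le0$, and a virtual impedance limiter makes the shortage of passivity arbitrarily small.

Radial saturation does worse, because it also allows the modes to occur in the opposite order. The setpoint $i_t^*=u_t^c/|u_t^c|$ (or $0$ if $u_t^c=0$) locks it, and $i_t^*=0$ releases it for small signals. Lock it for $t<\tau$, release it afterward, and choose $w$ so that
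$$x_t=(-1)^t\big(1-|t-\tau|/\tau\big)\bar x,\qquad 0\le t\le2\tau,$$
with $\bar x\neq0$ small. Then $|y_t|=|\bar x|/(2\tau)$, and
$$\sum_{t<2\tau}w_t^\top y_t=-\frac{\beta}{1-\beta}\,\frac{C_f|\bar x|^2}{2}+O(|\bar x|^2/\tau).$$
This is negative for large $\tau$. Radial saturation therefore has a strictly positive index, although both modes are passive.

### B. Two Incompatible Designs

Let $\mathcal D$ be the disc and $\kappa=0.9$, and consider the two designs
$$x_{t+1}=\mp\tfrac12x_t+u_t,\qquad z_t=\kappa(w_t-2x_{t+1}),\qquad u_t^c=w_t\pm\tfrac12x_t .$$
Both have the strictly passive terminal behavior $z=-\kappa w$ under nominal control, and $z=\kappa w$ when locked from rest. Here
$$F_\pm=1\pm S/2,\qquad \Gamma_\pm=\kappa F_\pm^{-1}(I-2\Pi)F_\pm .$$
Since $I-2\Pi$ is an isometry, the weight $W=F_\pm$ gives $\|W\Gamma_\pm W^{-1}\|=\kappa$. By Theorem 2, each design on its own can be made plug-and-play.

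Now let $w$ be a unit pulse at $t=-1$. Direct computation gives
$$\Gamma_+\Gamma_-w=\kappa^2\left(\frac{2}{1+S/2}-\frac{1+S/2}{1-S/2}\right)w=\kappa^2\Big(1-\frac4\psi\Big)w,\qquad \psi=2S^{-1}-\frac S2 .$$
On the unit circle, $\operatorname{Re}\psi\le3/2$ and $|\psi|\le5/2$, so
$$\Big|1-\frac4\psi\Big|^2=1+\frac{16-8\operatorname{Re}\psi}{|\psi|^2}\ge1.64 .$$
Because $1.64\,\kappa^4>1$, we have $\|W\Gamma_+\Gamma_-w\|>\|Ww\|$ for every admissible $W$. Condition (b) fails for the pair. No choice of time-invariant transparent limiters makes the mixed fleet plug-and-play.

Giving up current capacity removes this obstruction. Restrict the setpoints to $\frac12\mathcal D$ and use $u=F_\pm\pi(w)$, where $\pi$ is the pointwise projection onto $\frac13\mathcal D$. Then $|u_t|\le\frac12$, and $z=\kappa(w-2\pi(w))$ is a strict contraction for both designs. This limiter is not transparent.

## VI. CONCLUSIONS

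For stable linear inverter models with time-varying setpoints, we found the optimal worst-case quadratic performance over all transparent current limiters. It equals the gain of a single lock experiment, and virtual impedances computed by semidefinite programming approach it. The same experiment decides whether a set of designs admits local, time-invariant transparent limiters with a uniform gain bound on all passive networks. Small-signal terminal models alone cannot decide this.

The results do not cover nonlinear synchronization loops or simultaneous voltage limits. Other open problems are the exact trade-off between performance and reserved current capacity, and the necessity of the network condition when only reciprocal networks are allowed.

## APPENDIX

### Proof that (b) implies (c) in Theorem 1

Modify the lock experiment by adding a fictitious input before the lock:
$$\xi_{t+1}=A_c\xi_t+E_cw_t+h_t,\qquad t<\tau .$$
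Since $A$ and $A_c$ are Schur stable, the maps from $(w,h)$ to the states and to $u$ are bounded in $\ell^2$, uniformly in $\tau$ and $T$. For some constant $c$ independent of $\tau$ and $T$, we therefore have
$$\sum_{t<T}\sigma(x_t,u_t,w_t)\le\gamma^\star\|w\|^2+c\|w\|\,\|h\|+c\|h\|^2 .$$
Define
$$\ell_0(x,w)=\sigma(x,0,w)-\gamma|w|^2+\epsilon(|x|^2+|w|^2),$$
$$\ell_1(\xi,w)=\sigma(x,u^c,w)-\gamma|w|^2+\epsilon(|\xi|^2+|w|^2).$$
Because $\gamma^\star<\gamma$, Young's inequality gives $\epsilon>0$ and $C<\infty$ such that every modified experiment satisfies
$$\sum_{t<\tau}\ell_1(\xi_t,w_t)+\sum_{\tau\le t<T}\ell_0(x_t,w_t)\le C\|h\|^2. \tag{17}$$

Let $V_0(x)$ be the supremum of $\sum\ell_0$ over finite locked runs starting at $x$, including the empty run. Let $V_1(\xi)$ be the infimum of $\sum(C|h_t|^2-\ell_1)$ over finite modified nominal runs from $0$ to $\xi$. Concatenating two such runs in (17), and using the one-step run $w_0=0$, $h_0=\xi$, gives
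$$0\le V_0(x)\le V_1(x,q)\le C|(x,q)|^2 .$$

For each fixed positive run length, these extrema are finite partial extrema of quadratic forms, and so are quadratic forms. They are monotone in the length. A nominal run can first wait at the origin, and a locked run can be extended by a step with $w=0$, which adds $\ell_0(x,0)\ge0$. Thus $V_0$ and $V_1$ are pointwise limits of quadratic forms. Write $V_0=|\cdot|_{P_0}^2$ and $V_1=|\cdot|_{P_1}^2$, so that $P_1\succeq\operatorname{diag}(P_0,0)$.

Prepending a step to a locked run, or appending a step with $h=0$ to a nominal run, gives
$$V_0(Ax+Ew)+\ell_0(x,w)\le V_0(x),\qquad V_1(A_c\xi+E_cw)+\ell_1(\xi,w)\le V_1(\xi).$$
These imply (8a) and (8b). Adding a sufficiently small positive multiple of $I$ to $P_1$ preserves (8b) and gives (8c). ∎
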